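# Tuning the one-dimensional fused lasso: sharp oracle inequalities for cross-validated hazard estimation and for SURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fused lasso turns the increments of the Breslow estimator into a piecewise constant estimate of a hazard rate. Its accuracy depends on a tuning parameter whose best order varies with the unknown hazard. We show that leave-one-out least-squares cross-validation does essentially as well as the best parameter in hindsight. If $R/n$ is the smallest integrated squared error along the whole solution path, the cross-validated estimator has error at most $\{R+O_p(\sqrt{R+2}\,\log^{3/2}(R+2))\}/n$. We assume i.i.d. subjects with at most one event each, a bounded hazard, non-degenerate risk sets and event probability, and a stability condition on the Breslow weights. The last condition holds for the Nelson–Aalen estimator and in regular Cox models of fixed dimension. No smoothness or shape is imposed on the hazard. For Gaussian observations with known variance, we prove the same inequality for Stein's unbiased risk estimate (SURE), for every signal and also in expectation. Both results rest on a deterministic inequality that limits the damage done by undersmoothing.

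## 1 Introduction

Piecewise constant hazards are a standard tool in time-to-event analysis. Rosenbaum, Beyersmann and Vogt (2024), henceforth RBV, fit them by applying the fused lasso (Tibshirani et al., 2005) to the increments of the Breslow estimator. Their aim is a procedure without free tuning parameters. Their convergence rates, however, concern a deterministic tuning parameter and a hazard with a fixed number of steps. The bootstrap rule they use in practice, which follows Lederer and Vogt (2021), is not analysed. They caution against cross-validation, because the increments are dependent and the versions they tried performed poorly.

The tuning problem is not specific to hazards. In the normalization used below, a parameter of order $n^{1/3}$ gives the minimax rate for signals of bounded variation (Mammen and van de Geer, 1997). Signals with a few well-separated jumps call for order $n^{1/2}$ (Lin et al., 2017; Guntuboyina et al., 2020). Short segments change the answer again (Fan and Guan, 2018). One would therefore like a rule that matches the best parameter for the signal at hand.

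For linear estimators, such results are classical. Cross-validation is asymptotically optimal for kernel estimators of densities (Stone, 1984) and hazards (Patil, 1993). For ordered linear smoothers, Kneip (1994) showed that unbiased risk estimation loses only about the square root of the oracle risk, whatever the sample size.

Much less is known for lasso-type estimators. Tibshirani and Rosset (2019) discuss the difficulty of analysing estimators tuned by SURE. Bellec and Zhang (2021) treat finite families of Lipschitz estimators, where in general the Euclidean error can increase by order $n^{1/4}$. For the cross-validated lasso, Chetverikov, Liao and Chernozhukov (2021) obtain rates up to logarithmic factors. The work closest to ours is Chaudhuri and Chatterjee (2023). They show that a cross-validated version of trend filtering, which includes the fused lasso, recovers the known rates up to logarithmic factors. We are not aware of an earlier result that matches the best tuning parameter of the fused lasso for every signal, even up to a constant factor.

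We prove such a result for leave-one-out cross-validation of the RBV estimator, and for SURE under Gaussian noise of known variance. The hazard result requires i.i.d. subjects with at most one event each, a bounded hazard, and non-degeneracy and stability conditions stated in Section 4.1. Its main features are as follows.

1. The benchmark is the smallest realized squared error over all tuning parameters, and it enters with constant one.
2. The remainder is of the order of the square root of the benchmark, up to logarithms of the benchmark. There is no additional factor $\log n$.
3. The hazard need not be piecewise constant or smooth. For every fixed non-constant hazard bounded away from zero, the ratio of the cross-validated error to the best error tends to one in probability.
4. The same estimator has rate $1/n$ for constant hazards, $\log(n)/n$ for fixed step functions, and $n^{-2/3}$ for hazards of bounded variation. RBV obtain $n^{-1+\xi}$, for any $\xi>0$, in the second case.

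Section 2 introduces the model and Section 3 the estimator. The theory is in Section 4, and Section 5 comments on computation. All proofs are in the appendices.

## 2 Model setting

We observe $n$ subjects on a time window which we normalize to $(0,1]$. Subject $i$ has a counting process $N_i$ with intensity
$$Z_i(t,\beta)\,\alpha^*(t).$$
Here $\alpha^*$ is the deterministic hazard of interest, and $Z_i\ge0$ is predictable and observed up to a parameter $\beta$. We write $\bar Z=\sum_iZ_i$ and $y(t)=\mathbb E Z_i(t,\beta)$. We have two settings in mind.

**Setting A.** There are no covariates, and $Z_i(t)=\mathbf 1(E_i<t\le T_i)$ for an entry time $E_i$ and an exit time $T_i\ge E_i$. This covers survival and competing risks data under independent right-censoring and left-truncation. It also covers each transition of a Markov multi-state model whose states cannot be re-entered, such as the illness-death model analysed by RBV.

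**Setting B.** This is the Cox model $Z_i(t,\beta)=\mathbf 1(E_i<t\le T_i)\exp(\beta^\top W_i)$, with bounded covariates $W_i$ of fixed dimension. We estimate $\beta$ by the partial likelihood estimator $\hat\beta$ on the window and assume that its limiting information matrix is non-singular.

## 3 Estimation strategy

**Step 1.** Let $w(t)=n/\bar Z(t,\hat\beta)$, with $w(t)=0$ if the risk set is empty. Divide the window into the cells $I_j=((j-1)/n,j/n]$. For an event $\omega$ at time $t_\omega$, let $j(\omega)$ be its cell and $w_\omega=w(t_\omega)$ its weight. The rescaled increments of the Breslow estimator form the vector
$$Y=\sum_\omega w_\omega\mathbf 1_{j(\omega)}\in\mathbb R^n,$$
where $\mathbf 1_j$ is the $j$-th unit vector. We write $Y=\theta+u$ with $\theta_j=n\int_{I_j}\alpha^*$.

**Step 2.** With $\mathrm{TV}(a)=\sum_j|a_{j+1}-a_j|$, the fused lasso is the map
$$F_\lambda(x)=\operatorname*{argmin}_{a\in\mathbb R^n}\Big\{\tfrac12\|x-a\|^2+\lambda\,\mathrm{TV}(a)\Big\},\qquad\lambda\in[0,\infty],$$
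where $F_\infty(x)$ is the constant vector with entries $\bar x=n^{-1}\sum_jx_j$. Put $\hat\theta_\lambda=F_\lambda(Y)$, and let $\hat\alpha_\lambda$ equal $\hat\theta_{\lambda,j}$ on $I_j$. Up to the interpolation convention, this is the estimator of RBV, whose tuning parameter equals $2\lambda/n$. Its error is
$$\mathrm{ISE}(\lambda)=\int_0^1\{\hat\alpha_\lambda(t)-\alpha^*(t)\}^2\,dt.$$

**Step 3.** Let $\hat\lambda$ be any minimizer over $[0,\infty]$ of
$$\mathrm{CV}(\lambda)=\|\hat\theta_\lambda\|^2-2\sum_\omega w_\omega\,F_\lambda\big(Y-w_\omega\mathbf 1_{j(\omega)}\big)_{j(\omega)}.$$
This is the usual least-squares cross-validation criterion for hazards. One event is deleted at a time, and the weights are not recomputed. The final estimator $\hat\alpha_{\hat\lambda}$ uses all the data.

## 4 Theoretical results

### 4.1 Assumptions

**(C1)** The subjects are i.i.d., and each has at most one event in $(0,1]$.

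**(C2)** For a constant $B$, we have $0\le\alpha^*\le B$ and $1/B\le y\le B$ on $(0,1]$. The event probability $p=\int_0^1y\alpha^*$ lies in $[1/B,1-1/B]$.

**(C3)** The function $w$ does not depend on the order of the subjects. There are a constant $D$ and a permutation-invariant set $\mathcal G$ of samples with two properties:

- On $\mathcal G$, we have $\sup_t|w(t)-1/y(t)|\le D/\sqrt n$.
- If two samples in $\mathcal G$ differ in $k$ subjects, their functions $w$ differ by at most $Dk/n$ in supremum norm.

We say that (C3) holds *asymptotically* if, for each $\delta>0$, it holds with some $D=D(\delta)$ and $\mathbb P(\mathcal G)\ge1-\delta$ for all large $n$. Section 4.3 verifies this in Settings A and B.

### 4.2 General results

The first result involves no probability. For $Y=\theta+u$, define
$$L(\lambda)=\|F_\lambda(Y)-\theta\|^2,\qquad \mathrm{NB}(\lambda)=\|F_\lambda(u)\|^2.$$
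Thus $\mathrm{NB}(\lambda)$ is the loss on pure noise. It is the square of the noise barrier of Bellec (2018).

**Theorem 4.1.** *For all $\theta,u\in\mathbb R^n$ and $0\le\mu\le\lambda\le\infty$,*
$$\mathrm{NB}(\mu)\le L(\mu)\le2L(\lambda)+\mathrm{NB}(\mu).$$

The lower bound holds for every seminorm penalty and is due to Bellec (2018). The upper bound says that, up to a factor two, undersmoothing costs no more than it would if there were no signal.

To state the main result, put
$$\psi(r)=\sqrt{r+2}\,\log^{3/2}(r+2).$$

**Theorem 4.2.** *Let (C1)–(C3) hold, and let $R=n\min_\lambda\mathrm{ISE}(\lambda)$. For each $\delta\in(0,1)$ there is a constant $C$, depending only on $B$, $D$ and $\delta$, such that for every $n$,*
$$\mathrm{ISE}(\hat\lambda)\le\frac{R+C\psi(R)}n$$
*with probability at least $\mathbb P(\mathcal G)-\delta$.*

**Corollary 4.3.** *Fix the distribution of a subject. Let (C1) and (C2) hold, and let (C3) hold asymptotically.*

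*(i) If $\alpha^*$ is bounded away from zero and not almost everywhere constant, then*
$$\mathrm{ISE}(\hat\lambda)\big/\min_\lambda\mathrm{ISE}(\lambda)\to1\quad\text{in probability.}$$

*(ii) If $\alpha^*$ is constant, then $\mathrm{ISE}(\hat\lambda)=O_p(1/n)$.*

*(iii) If $\alpha^*$ is a step function, then $\mathrm{ISE}(\hat\lambda)=O_p(\log(n)/n)$.*

*(iv) If $\alpha^*$ has bounded variation, then $\mathrm{ISE}(\hat\lambda)=O_p(n^{-2/3})$. Here the distribution may vary with $n$, provided that $B$, $D(\delta)$ and the total variation stay bounded.*

We next turn to the Gaussian model $Y\sim N(\theta,\sigma^2I_n)$ with known $\sigma$. Let $k(\lambda)$ be the number of constant pieces of $F_\lambda(Y)$, and let $\hat\lambda_S$ minimize
$$\mathrm{SURE}(\lambda)=\|Y-F_\lambda(Y)\|^2+2\sigma^2k(\lambda)-n\sigma^2.$$

**Theorem 4.4.** *In the Gaussian model, let $R=\min_\lambda L(\lambda)/\sigma^2$. For every $n$, $\theta\in\mathbb R^n$ and $\delta\in(0,1)$,*
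$$L(\hat\lambda_S)/\sigma^2\le R+C_\delta\,\psi(R)$$
*with probability at least $1-\delta$, where $C_\delta$ depends only on $\delta$. Moreover, for a universal constant $C$,*
$$\mathbb EL(\hat\lambda_S)/\sigma^2\le\mathbb ER+C\psi(\mathbb ER).$$

We add three remarks.

(a) Theorem 4.4 transfers every Gaussian risk bound for the one-dimensional fused lasso to a data-driven estimator, up to the stated remainder. This includes bounds whose tuning parameter depends on the unknown signal.

(b) The proofs do not bound the number of pieces of the fit. Pieces that persist across the competing values of $\lambda$ cancel from the comparison. Theorem 4.1 lets us bound the expected number of the remaining ones in terms of the loss, which is why no factor $\log n$ appears.

(c) The results concern squared error. They make no claim about the number of estimated jumps or about other forms of cross-validation.

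### 4.3 Results for Settings A and B

**Proposition 4.5.** *Under (C1) and (C2), condition (C3) holds asymptotically in Settings A and B. In Setting A, the constant $D(\delta)$ depends only on $B$ and $\delta$.*

High-dimensional Cox models can be treated if $\hat\beta$ comes from an independent sample and $\|W_i\|_\infty$, $\|\beta\|_1$ and $\|\hat\beta\|_1$ are bounded. The proof of Theorem 4.2 uses the intensity model only through the fact that event times have sub-density $y\alpha^*$. Conditionally on $\hat\beta$, it therefore applies with $\tilde y=\mathbb E[Z_i(\cdot,\hat\beta)\mid\hat\beta]$ in place of $y$ and with target $y\alpha^*/\tilde y$. This target is within $C\|\hat\beta-\beta\|_1$ of $\alpha^*$. We do not treat a high-dimensional $\hat\beta$ computed from the same sample.

The rates of RBV use $\lambda\ge\sqrt n$ for large $n$, and the effective noise which their bootstrap approximates has order $\sqrt n$ in our normalization. No choice of this size can have the oracle property.

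**Proposition 4.6.** *Fix $c>0$. In Setting A, without censoring or truncation, there are hazards $\alpha_n^*$ with values in $\{1,2\}$ and two change points such that $\mathrm{ISE}(\hat\lambda)=O_p(n^{-2/3})$, whereas for some $c'>0$,*
$$\mathbb P\Big(\inf_{\lambda\ge c\sqrt n}\mathrm{ISE}(\lambda)\ge c'n^{-1/2}\Big)\to1.$$

## 5 Implementation

A fused lasso path is piecewise linear with fewer than $n$ breakpoints, and it can be computed in $O(n\log n)$ operations (Hoefling, 2010). The criterion $\mathrm{CV}$ involves at most $n+1$ paths. It is therefore piecewise quadratic with $O(n^2)$ breakpoints and can be minimized exactly, without a grid or a pilot estimate. SURE needs only one path. We have not optimized the constants in the theorems and report no simulations.

# Technical Appendices

## A Proof of main results

The constants $c$ and $C$ may change from line to line. They depend only on the constants in the hypotheses, and never on $n$. We write $\|\cdot\|_{L^q}$ for moment norms and $\operatorname{osc}$ for supremum minus infimum. Put
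$$\|x\|_*=\max_j\Big|\sum_{i\le j}(x_i-\bar x)\Big|\le\sqrt n\,\|x\|,\qquad\mathcal B=\{g:\bar g=0,\ \|g\|_*\le1\}.$$
Let $(\mathcal Mx)_j$ be the largest average of $|x|$ over an interval containing $j$. The Hardy–Littlewood inequality gives $\|\mathcal Mx\|\le C\|x\|$.

For finite $\lambda$, the optimality conditions say that $a=F_\lambda(x)$ if and only if the partial sums $G_j$ of $g=x-a$ satisfy
$$G_0=G_n=0,\qquad|G_j|\le\lambda,\qquad G_j=-\lambda\operatorname{sign}(a_{j+1}-a_j)\ \text{ if }a_{j+1}\ne a_j.\tag{A.1}$$
Equivalently, $g$ is the projection of $x$ onto $\lambda\mathcal B$. Hence $\mathrm{NB}(\lambda)=\operatorname{dist}^2(u,\lambda\mathcal B)$ is non-increasing. We also use
$$\mathrm{NB}_c(\lambda)=\operatorname{dist}^2(u-\bar u,\lambda\mathcal B)=\mathrm{NB}(\lambda)-n\bar u^2.$$

Let $P_\lambda(x)$ be the projection that averages over the constant pieces of $a=F_\lambda(x)$. Let $v_\lambda$ be the vector whose partial sums interpolate linearly between the values $-\operatorname{sign}(a_{j+1}-a_j)$ at the jumps and the value $0$ at $0$ and $n$. Finally, put $Q(\lambda)=\|x-F_\lambda(x)\|^2$.

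**Lemma A.1.** *Let $\mu\le\lambda$.*

*(i) Every jump of $F_\lambda(x)$ is a jump of $F_\mu(x)$ with the same sign. In particular, $P_\mu(x)-P_\lambda(x)$ is an orthogonal projection. The path $\lambda\mapsto F_\lambda(x)$ is continuous and piecewise linear, with derivative $-v_\lambda$.*

*(ii) For all $x$ and $x'$,*
$$F_\lambda(x)-F_\lambda(x')=\int_0^1P_\lambda\big(x'+s(x-x')\big)(x-x')\,ds.$$
*Thus $F_\lambda$ is 1-Lipschitz, and $|F_\lambda(x)-F_\lambda(x')|\le\mathcal M(x-x')$ coordinatewise.*

*(iii) We have $Q'(\lambda)=2\lambda\|v_\lambda\|^2$ between breakpoints, $\|v_\lambda\|\le2\sqrt n$, and*
$$\lambda\|v_\lambda\|\le2\|F_{\lambda/2}(x)-F_\lambda(x)\|,\qquad\|F_\lambda(x)-F_\mu(x)\|^2\le Q(\lambda)-Q(\mu).$$

Part (i) is the fusion property of Friedman et al. (2007). This lemma and the later ones are proved in Appendix B.

### Proof of Theorem 4.1

The paths are eventually constant, so we may take $\lambda<\infty$. Write $g_\lambda=Y-\hat\theta_\lambda$ and $e_\lambda=\hat\theta_\lambda-\theta=u-g_\lambda$. The lower bound follows from $g_\mu\in\mu\mathcal B$.

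For the upper bound, let $G$ and $\Gamma$ be the partial sums of $g_\lambda$ and of $u-F_\mu(u)$, respectively. Then $|G|\le\lambda$ and $|\Gamma|\le\mu$. Define
$$\tilde G=\Gamma+\phi(G-\Gamma),\qquad\phi(s)=\operatorname{sign}(s)\,\big(|s|-(\lambda-\mu)\big)_+.$$
There are three cases.

- If $G_j-\Gamma_j\ge\lambda-\mu$, then $\tilde G_j=G_j-(\lambda-\mu)\in[\Gamma_j,\mu]$.
- If $G_j-\Gamma_j\le-(\lambda-\mu)$, then $\tilde G_j=G_j+(\lambda-\mu)\in[-\mu,\Gamma_j]$.
- Otherwise $\tilde G_j=\Gamma_j$.

Hence $|\tilde G|\le\mu$ and $\tilde G_0=\tilde G_n=0$, and $G_j=\pm\lambda$ implies $\tilde G_j=\pm\mu$. By (A.1), the vector $\tilde g$ of increments of $\tilde G$ is a subgradient of $\mu\,\mathrm{TV}$ at $\hat\theta_\lambda$.

Put $\zeta=u-\tilde g$. Since $\phi$ is non-decreasing and 1-Lipschitz, there are $c_j\in[0,1]$ with
$$\zeta_j=c_je_{\lambda,j}+(1-c_j)F_\mu(u)_j.$$
Therefore $\|\zeta\|^2\le L(\lambda)+\mathrm{NB}(\mu)$.

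Monotonicity of the subdifferential gives
$$\langle\zeta-e_\mu,e_\mu-e_\lambda\rangle=\langle g_\mu-\tilde g,\hat\theta_\mu-\hat\theta_\lambda\rangle\ge0.$$
The claim now follows from the identity
$$\|e_\mu\|^2=\|\zeta\|^2+\|e_\lambda\|^2-\|\zeta+e_\lambda-e_\mu\|^2-2\langle\zeta-e_\mu,e_\mu-e_\lambda\rangle.\qquad\square$$

### A general selection result

Let $Y=\theta+u$ with $\theta$ deterministic, and evaluate $Q$ and $v_\lambda$ at $x=Y$. Consider a criterion $Q(\lambda)+2\,\mathrm{df}(\lambda)$, where $\mathrm{df}$ is an integrable, non-increasing random function. Put
$$\Delta=Q+2\,\mathrm{df}-L.$$
We impose three conditions, with a constant $K$.

**(H1)** We have $\mathbb E\|u\|^2\le Kn$ and $\mathbb E\,n\bar u^2\le K$. For all $\lambda$,
$$\mathbb E\,\mathrm{NB}_c(\lambda)\le\frac{Kn}{\lambda^2},\qquad1+\mathbb E\,\mathrm{NB}(\lambda)\ge\frac n{K(1+\lambda)^2}.$$

**(H2)** For all $\lambda$, we have $\operatorname{Var}\sqrt{L(\lambda)}\le K$.

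**(H3)** We can write $\Delta(\lambda)=\Delta_0+M(\lambda)+\rho(\lambda)$, where $\Delta_0$ does not depend on $\lambda$, $\mathbb EM(\lambda)=0$, and $|\rho(\lambda)|\le\xi+K\sqrt{L(\lambda)}$ for a variable $\xi\ge0$ with $\mathbb E\xi\le K$. For $\mu\le\lambda$,
$$\mathbb E\{M(\lambda)-M(\mu)\}^2\le K\,\mathbb E\big\{1+\|\hat\theta_\lambda-\hat\theta_\mu\|^2+\mathrm{df}(\mu)-\mathrm{df}(\lambda)\big\}.$$

**Proposition A.2.** *Let (H1)–(H3) hold, and put $L^*=\min_\lambda L(\lambda)$. With probability at least $1-\delta$, every minimizer $\hat\lambda$ of the criterion satisfies $L(\hat\lambda)\le L^*+C(K,\delta)\,\psi(L^*)$.*

*Proof.* The function $\Phi=2+\mathbb EL$ is continuous on $[0,\infty]$. Let $\Phi^*$ be its minimum. For $A\ge\Phi^*$, let $\Lambda_A=[\lambda_-,\lambda_+]$ be the convex hull of $\{\Phi\le A\}$, and define
$$O_A=\operatorname*{osc}_{\Lambda_A}\Delta,\qquad U_A=\sup_{\Lambda_A}|L-\mathbb EL|.$$
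Steps 1–4 show that
$$\mathbb EO_A\le C\sqrt A\,\log^{3/2}A,\qquad\mathbb EU_A\le CA^{3/4}\log A.\tag{A.2}$$

*Step 1: the relevant range is short.* By Theorem 4.1,
$$\bar L:=\sup_{\Lambda_A}L\le2L(\lambda_+)+\mathrm{NB}(\lambda_-)\le2L(\lambda_+)+L(\lambda_-),$$
so $\mathbb E\bar L\le3A$. Since $\mathrm{NB}\le L$, condition (H1) gives $n/(1+\lambda_-)^2\le KA$.

Put $\lambda_\infty=4\|\theta\|_*+\sqrt n$, and split $\Lambda_A$ into
$$\Lambda'=\Lambda_A\cap[0,\lambda_\infty],\qquad\Lambda''=\Lambda_A\cap[\lambda_\infty,\infty].$$
Either part may be empty. By (A.1), $\|Y-\hat\theta_\lambda\|_*=\min(\lambda,\|Y\|_*)$. Hence
$$\min(\lambda,\|\theta\|_*)\le2\|u\|_*+\sqrt{nL(\lambda)},\qquad\text{where}\quad\|u\|_*\le\sqrt n+\sqrt{n\,\mathrm{NB}(\sqrt n)}.$$
Taking expectations shows that $\lambda\le C\sqrt{nA}$ on $\Lambda'$. In the coordinate $\log(1+\lambda)$, the interval $\Lambda'$ thus has length at most $C\log A$.

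*Step 2: oscillation on $\Lambda'$.* Let
$$H=\bar L+\mathrm{NB}(\lambda_-/2)+n/(1+\lambda_-)^2.$$
Step 1 and (H1) give $\mathbb EH\le CA$.

On $\Lambda'$ we have $(1+\lambda)\|v_\lambda\|\le C\sqrt H$. For $\lambda<1$, this follows from $\|v_\lambda\|\le2\sqrt n$. For $\lambda\ge1$, it follows from Lemma A.1(iii) and $L(\lambda/2)\le2L(\lambda)+\mathrm{NB}(\lambda_-/2)$. Consequently, $Q$ and $L$ are $CH$-Lipschitz in $\log(1+\lambda)$.

Cover $\Lambda'$ by a grid $\lambda_0\le\dots\le\lambda_m$ of mesh at most $1/A$ in this coordinate, with $1\le m\le CA\log A$. For $\mu\le\lambda$,
$$2\{\mathrm{df}(\mu)-\mathrm{df}(\lambda)\}=(Q-L-M-\rho)(\lambda)-(Q-L-M-\rho)(\mu).\tag{A.3}$$
Taking expectations, we see that the increasing sequence $b_i=i+\mathbb EQ(\lambda_i)-\mathbb E\,\mathrm{df}(\lambda_i)$ satisfies $b_m-b_0\le CA\log A$. By (H3) and Lemma A.1(iii),
$$\mathbb E\{M(\lambda_{i'})-M(\lambda_i)\}^2\le K(b_{i'}-b_i)\qquad(i<i').$$

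We now use the Rademacher–Menshov argument. Suppose that $\mathbb E|X_{i'}-X_i|^q\le\gamma(i,i')$, where $\gamma\ge0$ is superadditive over adjacent intervals. Every initial segment of $\{1,\dots,m\}$ is a union of at most one dyadic block of each size. Bounding the maximum of the $q$-th powers at each size by their sum gives
$$\Big\|\max_i|X_i-X_0|\Big\|_{L^q}\le\log_2(2m)\,\gamma(0,m)^{1/q}.\tag{A.4}$$
With $q=2$, the oscillation of $M$ on the grid has expectation at most $C\sqrt A\log^{3/2}A$. That of $\rho$ has expectation at most $C\sqrt A$.

Between grid points, monotonicity of $\mathrm{df}$ gives
$$\Delta(\lambda_{i+1})-CH/A\le\Delta(\lambda)\le\Delta(\lambda_i)+CH/A.$$
Hence $\mathbb E\operatorname{osc}_{\Lambda'}\Delta\le C\sqrt A\log^{3/2}A$.

*Step 3: oscillation on $\Lambda''$.* Let $\lambda\ge\lambda_\infty$ and $\mu\in\{\lambda/2,\lambda\}$. Since $\theta-\bar\theta\in(\lambda/4)\mathcal B$,
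$$\|\hat\theta_\mu-\bar Y\|^2=\operatorname{dist}^2(Y-\bar Y,\mu\mathcal B)\le\mathrm{NB}_c(\lambda/4).$$
Lemma A.1(iii) yields
$$Q_\infty:=Q(\infty)-Q(\lambda_\infty)\le32\int_{\sqrt n}^\infty\mathrm{NB}_c(\lambda/4)\,\frac{d\lambda}\lambda,\qquad\operatorname*{osc}_{\Lambda''}L\le2\sqrt{\bar LQ_\infty}.\tag{A.5}$$
By (H1), $\mathbb EQ_\infty\le C$, so $\mathbb E\operatorname{osc}_{\Lambda''}L\le C\sqrt A$. By (A.3), the expected decrease of $\mathrm{df}$ over $\Lambda''$ is also at most $C\sqrt A$. As $Q$ and $\mathrm{df}$ are monotone, $\mathbb E\operatorname{osc}_{\Lambda''}\Delta\le C\sqrt A$. This proves the first half of (A.2).

*Step 4: concentration of the loss.* For $\lambda\in\Lambda_A$, comparison with an independent copy and (H2) give $\mathbb E|L(\lambda)-\mathbb EL(\lambda)|\le C\sqrt A$. Take a grid of mesh at most $A^{-1/4}$ on $\Lambda'$, in the same coordinate as before, together with one point of $\Lambda''$. It has at most $CA^{1/4}\log A$ points. Summing over these points, and using the Lipschitz bound and (A.5) in between, proves the second half of (A.2).

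*Step 5: localization.* Put $A_0=\max(8\Phi^*,a)$ and $A_j=2^jA_0$, and define
$$\mathcal F_j=\{\max(O_{A_j},U_{A_j})>A_j/32\}.$$
By (A.2) and Markov's inequality, we can choose $a=a(K,\delta)$ such that $\sum_{j\ge0}\mathbb P(\mathcal F_j)\le\delta/2$.

Let $\lambda^\circ$ minimize $\Phi$, and suppose that $A_j/2<\Phi(\lambda)\le A_j$ for some $j\ge1$. Outside $\mathcal F_j$,
$$L(\lambda)-L(\lambda^\circ)\ge A_j/2-\Phi^*-A_j/16\ge3A_j/8>O_{A_j}.$$
So $\lambda$ minimizes neither $L$ nor the criterion $L+\Delta$. If minimizers of both lie in $\Lambda_A$, then $L(\hat\lambda)-L^*\le O_A$. Therefore
$$L(\hat\lambda)-L^*\le O_{A_0}+\sum_{j\ge1}O_{A_j}\mathbf 1(\mathcal F_j).\tag{A.6}$$

Outside $\bigcup_{j\ge0}\mathcal F_j$, the sum vanishes and $L^*+2\ge\Phi^*-A_0/32$. The latter implies
$$A_0\le\max\{a,11(L^*+2)\}.\tag{A.7}$$
Markov's inequality for $O_{A_0}$ completes the proof. $\square$

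Two further lemmas supply (H1) and (H2).

**Lemma A.3.** *Let $u_1,\dots,u_n$ be independent and centred, with $\mathbb Eu_j^6\le K_0$ and $\sum_j\mathbb Eu_j^2\ge n/K_0$. Then (H1) holds with $K$ depending only on $K_0$.*

**Lemma A.4.** *Let $Y_1,\dots,Y_n$ be independent compound Poisson variables with rates at most $B^2$ and jumps in $(0,B]$. Then (H2) holds for every deterministic $\theta$, with $K$ depending only on $B$.*

### Proof of Theorem 4.2

The difference $n\,\mathrm{ISE}(\lambda)-L(\lambda)$ is non-negative and does not depend on $\lambda$. Since $\psi$ is increasing, it suffices to prove the inequality for $L$.

*Step 1: Poissonization.* Let $\eta$ be the collection of subjects who have an event. Up to order, the sample consists of $\eta$ and the first $n-|\eta|$ members of an independent i.i.d. sequence of event-free subjects. We condition on that sequence.

The size $|\eta|$ is binomial. By Stirling's formula, for $0\le k\le n$,
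$$\frac{\mathbb P(\mathrm{Bin}(n,p)=k)}{\mathbb P(\mathrm{Poi}(np)=k)}=\frac{\mathbb P(\mathrm{Poi}(n-np)=n-k)}{\mathbb P(\mathrm{Poi}(n)=n)}\le\frac C{\sqrt{1-p}}.\tag{A.8}$$
After dividing $\delta$ by a constant, we may therefore take $\eta$ to be a Poisson process. Under its intensity measure $\nu$, event times have density $ny\alpha^*$. Each cell has mass at most $B^2$, and the total mass is at most $n$.

We next define weights for all configurations by McShane's extension. Let $w^\eta(t)$ be
$$\inf_{\eta'}\big\{w(t;\eta')+D\,|\eta\triangle\eta'|/n\big\},\quad\text{clipped to the interval }1/y(t)\pm D/\sqrt n.$$
The infimum runs over configurations whose sample lies in $\mathcal G$, and $w(\cdot\,;\eta')$ is the actual weight function of that sample. The infimum is universally measurable, which suffices here.

The samples belonging to $\eta$ and $\eta'$ differ in at most $|\eta\triangle\eta'|$ subjects. By (C3), $w^\eta$ is therefore the actual weight function on $\mathcal G$. For every $\eta$ and every additional point $\omega$,
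$$\sup_t|w^\eta-1/y|\le D/\sqrt n,\qquad\sup_t|w^{\eta+\omega}-w^\eta|\le D/n.\tag{A.9}$$
From now on, $Y=Y(\eta)$ and $\mathrm{CV}$ are computed with $w^\eta$. It remains to verify (H1)–(H3).

*Step 2: conditions (H1) and (H2).* Let $\kappa\in\mathbb R^n$ be the vector of cell counts, and put $\Xi=\|\kappa\|/\sqrt n$. Then $\mathbb E\,\Xi^4\le C$. Define
$$Y^\circ=\sum_{\omega\in\eta}\mathbf 1_{j(\omega)}/y(t_\omega),\qquad u^\circ=Y^\circ-\theta.$$
We have $\mathbb EY^\circ=\theta$ and $\mathbb E\|u^\circ\|^2=n\int\alpha^*/y\ge n/B^3$. Lemmas A.3 and A.4 thus apply to $u^\circ$ and $Y^\circ$.

By (A.9), $\zeta=Y-Y^\circ$ satisfies $\|\zeta\|\le D\,\Xi$. The functions $\sqrt L$ and $\sqrt{\mathrm{NB}}$ are 1-Lipschitz in $u$. So (H2) and all parts of (H1) carry over to $u$, except possibly the bound on $\mathrm{NB}_c$. For that bound, use
$$\sqrt{\mathrm{NB}_c(\lambda;u)}\le\sqrt{\mathrm{NB}_c(\lambda/2;u^\circ)}+\|\zeta\|\,\mathbf 1\big(\sqrt n\,\|\zeta\|>\lambda/2\big).$$
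The last term has second moment at most $4n\,\mathbb E\|\zeta\|^4/\lambda^2$.

*Step 3: form of the criterion.* Write $Y^\omega=Y-w_\omega\mathbf 1_{j(\omega)}$. Then $\mathrm{CV}=Q+2\,\mathrm{df}-\|Y\|^2$, where, by Lemma A.1(ii),
$$\begin{aligned}\mathrm{df}(\lambda)&=\sum_\omega w_\omega\{F_\lambda(Y)-F_\lambda(Y^\omega)\}_{j(\omega)}\\&=\sum_\omega w_\omega^2\int_0^1P_\lambda\big(Y-sw_\omega\mathbf 1_{j(\omega)}\big)_{j(\omega)j(\omega)}\,ds.\end{aligned}$$
By Lemma A.1(i), $\mathrm{df}$ is non-increasing. Let $\mu\le\lambda$ and $f=F_\mu-F_\lambda$. Since $P_\mu-P_\lambda$ is an orthogonal projection, Jensen's inequality gives
$$\sum_\omega\|f(Y)-f(Y^\omega)\|^2\le\mathrm{df}(\mu)-\mathrm{df}(\lambda).\tag{A.10}$$

*Step 4: condition (H3).* For a function $h$ bounded by a polynomial in $|\eta|$, define
$$\mathsf I(h)=\sum_{\omega\in\eta}h(\eta-\omega,\omega)-\int h(\eta,\omega)\,\nu(d\omega).$$
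Mecke's formula gives $\mathbb E\,\mathsf I(h)=0$. The isometry for the Kabanov–Skorohod integral (Last, 2016) gives
$$\mathbb E\,\mathsf I(h)^2\le\mathbb E\int h^2\,d\nu+\mathbb E\iint\{h(\eta+\omega',\omega)-h(\eta,\omega)\}^2\,\nu(d\omega)\,\nu(d\omega').\tag{A.11}$$

Take $h_\lambda(\eta,\omega)=w^\eta(t_\omega)F_\lambda(Y(\eta))_{j(\omega)}$ and $M(\lambda)=-2\,\mathsf I(h_\lambda)$. Expanding the squares in $\Delta$, we get
$$\Delta(\lambda)=\|Y\|^2-\|\theta\|^2-2\Big\{\sum_\omega w_\omega F_\lambda(Y^\omega)_{j(\omega)}-\langle\theta,\hat\theta_\lambda\rangle\Big\}.$$
We compare the two terms in braces with the two terms of $\mathsf I(h_\lambda)$.

By (A.9), coordinatewise,
$$|Y(\eta-\omega)-Y^\omega|\le D\kappa/n.\tag{A.12}$$
Lemma A.1(ii) also gives $|F_\lambda(Y^\omega)|\le C\mathcal M\kappa$. Using that lemma again, together with (A.9), we obtain uniformly in $\lambda$
$$\sum_\omega\big|w_\omega F_\lambda(Y^\omega)_{j(\omega)}-h_\lambda(\eta-\omega,\omega)\big|\le\frac Cn\langle\kappa,\mathcal M\kappa\rangle\le C\,\Xi^2.$$

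Next, $\int h_\lambda\,d\nu=\langle\tilde\theta,\hat\theta_\lambda\rangle$ with $\tilde\theta_j=n\int_{I_j}w^\eta y\alpha^*$. By (A.9), $\|\tilde\theta-\theta\|\le C$. Thus $\langle\tilde\theta-\theta,\hat\theta_\lambda\rangle$ is within $C\sqrt{L(\lambda)}$ of $\langle\tilde\theta-\theta,\theta\rangle$, which does not depend on $\lambda$. This gives the decomposition in (H3), with $\xi=C\,\Xi^2$.

Finally, apply (A.11) to $h_\mu-h_\lambda$. By (A.9) and the bounds on $\nu$, the right-hand side is at most
$$C\,\mathbb E\|f(Y)\|^2+C\,\mathbb E\int\|f(Y(\eta+\omega'))-f(Y(\eta))\|^2\,\nu(d\omega').$$
By Mecke's formula, (A.10) and (A.12), the last expectation is
$$\mathbb E\sum_{\omega\in\eta}\|f(Y)-f(Y(\eta-\omega))\|^2\le2\,\mathbb E\{\mathrm{df}(\mu)-\mathrm{df}(\lambda)\}+C\,\mathbb E\big[|\eta|\,\Xi^2/n\big].$$
The final term is bounded, so (H3) holds. Proposition A.2 completes the proof. $\square$

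### Proof of Corollary 4.3

By Theorem 4.2, it suffices to show that $L^*\to\infty$ in probability in (i), and to bound $L^*$ in (ii)–(iv). In the latter cases, $n\,\mathrm{ISE}-L$ is at most the squared total variation of $\alpha^*$. By (A.8) and $\|Y-Y^\circ\|=O_p(1)$, we may work under the Poisson law and take $u=u^\circ$. Let $S$ be the linearly interpolated partial sum process of $u$.

*(i)* There is a point $t_0\in(0,1)$ such that $\alpha^*$ is not almost everywhere constant on any neighbourhood of $t_0$. Fix $A,\varepsilon>0$. For large $n$, a fit with $L(\lambda)\le A$ must jump at some index $j$ with $|j/n-t_0|\le\varepsilon$, since otherwise its loss would be of order $n$.

By (A.1), $G$ has a global maximum or minimum at $j$. Moreover, $S-G$ is the partial sum process of $\hat\theta_\lambda-\theta$. By the Cauchy–Schwarz inequality, $X_n(t)=S(nt)/\sqrt n$ therefore lies in the set $\mathcal C_\varepsilon$ of functions $X\in C[0,1]$ such that, for some sign and some $s$ with $|s-t_0|\le\varepsilon$,
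$$\pm\{X(t)-X(s)\}\le\sqrt{A|t-s|}\qquad\text{for all }t.$$

These sets are closed and decrease to $\mathcal C_0$ as $\varepsilon\downarrow0$. The process $X_n$ converges weakly to a Brownian motion run at time $\int_0^t\alpha^*/y$. As $\alpha^*/y$ is bounded away from zero, the law of the iterated logarithm shows that the limit lies in $\mathcal C_0$ with probability zero. The portmanteau theorem gives $\mathbb P(L^*\le A)\to0$.

*(ii)* We have $L(\infty)=n\bar u^2=O_p(1)$.

*(iii)* We construct a subgradient, in the spirit of Guntuboyina et al. (2020). Changing $\theta$ by $O(1)$ in norm, we may assume that the change points lie on the grid. Put $\lambda=\operatorname{osc}S=O_p(\sqrt n)$.

Take as knots $0$, $n$, the jumps of $\theta$, and the rounded midpoints between consecutive such points. Let $\Gamma$ be piecewise linear, with value $-\lambda\operatorname{sign}(\theta_{j+1}-\theta_j)$ at the jumps and value $0$ at the other knots.

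Between consecutive knots, let $\check S$ be the least concave majorant of $S$ if $\Gamma\ge0$ there, and the greatest convex minorant otherwise. Then $G=\Gamma+S-\check S$ satisfies (A.1) with $a=\theta$. Its increments $g$ thus satisfy $F_\lambda(\theta+g)=\theta$, so $L(\lambda)\le\|u-g\|^2$.

The vector $u-g$ consists of the increments of $\check S-\Gamma$. Those of $\Gamma$ have squared norm $O(\lambda^2/n)=O_p(1)$. On a stretch $[a,b]$ between knots, the slope of $\check S$ on $[j-1,j]$ is at most
$$\max_{j\le i\le b}\frac{|S_i-S_a|}{i-a}+\max_{a\le i<j}\frac{|S_b-S_i|}{b-i}$$
in absolute value. By Doob's inequality on dyadic blocks, this has second moment at most $C/(j-a)+C/(b-j+1)$. Summing over $j$ gives $L^*=O_p(\log n)$.

*(iv)* Let $z=u-F_\lambda(u)$ and $g=Y-\hat\theta_\lambda$. Both lie in $\lambda\mathcal B$, and $\langle z-g,\hat\theta_\lambda\rangle\le0$. Hence
$$L(\lambda)=\langle F_\lambda(u)+z-g,\hat\theta_\lambda-\theta\rangle\le\sqrt{\mathrm{NB}(\lambda)L(\lambda)}+2\lambda\,\mathrm{TV}(\theta).$$
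It follows that $L(\lambda)\le\mathrm{NB}(\lambda)+4\lambda\,\mathrm{TV}(\theta)$. Now take $\lambda=n^{1/3}$ and use (H1). $\square$

### Proof of Theorem 4.4

Let $\sigma=1$ and $\mathrm{df}=k$, which is non-increasing by Lemma A.1(i). Lemma A.3 gives (H1), and the Gaussian Poincaré inequality gives (H2).

Almost everywhere, $F_\lambda$ has Jacobian $P_\lambda$, whose trace is $k(\lambda)$. We have
$$\Delta=\|u\|^2+M,\qquad M(\lambda)=-2\{\langle u,\hat\theta_\lambda-\theta\rangle-k(\lambda)\}.$$
For a Lipschitz map $f$, the variable $\langle u,f\rangle-\operatorname{div}f$ has mean zero and variance $\mathbb E\|f\|^2+\mathbb E\operatorname{tr}\{(\nabla f)^2\}$ (Stein, 1981; Bellec and Zhang, 2021). For $f=F_\mu-F_\lambda$, the Jacobian is a projection of rank $k(\mu)-k(\lambda)$. So (H3) holds with $\rho=0$, and Proposition A.2 gives the first claim.

For the second claim, we show that (A.2) holds with $L^4$ norms in place of expectations.

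Each of $L$, $\mathrm{NB}$ and $\mathrm{NB}_c$ is the square of a 1-Lipschitz function of $u$. By Gaussian concentration, any such variable $X$ satisfies
$$\|X\|_{L^8}\le C(1+\mathbb EX),\qquad\|X-\mathbb EX\|_{L^4}\le C\sqrt{1+\mathbb EX}.$$
Hence $\|H\|_{L^4}\le CA$.

Next, $\mathrm{NB}_c(\lambda)$ vanishes unless $\|u\|_*>\lambda$, an event of probability at most $Cn/\lambda^2$. By Hölder's inequality, $\|\mathrm{NB}_c(\lambda)\|_{L^4}\le C(n/\lambda^2)^{1/8}$ for $\lambda\ge\sqrt n/4$. So (A.5) gives $\|Q_\infty\|_{L^4}\le C$. Step 4 of Proposition A.2 now yields $\|U_A\|_{L^4}\le CA^{3/4}\log A$.

Meyer's inequality (Nualart, 2006, Section 1.5) states that, with a universal constant,
$$\mathbb E(\langle u,f\rangle-\operatorname{div}f)^4\le C\,\mathbb E\big(\|f\|^2+\|\nabla f\|_{\mathrm{HS}}^2\big)^2.$$
In terms of the non-decreasing process $V=Q-k$, it gives
$$\mathbb E\{M(\lambda)-M(\mu)\}^4\le C\,\mathbb E\{V(\lambda)-V(\mu)\}^2.\tag{A.13}$$
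The right-hand side is superadditive. By (A.3) and the second moment bounds for $M$ obtained above, the increment of $V$ has $L^2$ norm at most $CA\log A$ over $\Lambda'$ and at most $C\sqrt A$ over $\Lambda''$.

On $\Lambda'$, we apply (A.4) with $q=4$. On $\Lambda''$, (A.13) and (A.3) bound the $L^4$ norm of the decrease of $k$ by $C\sqrt A$. Steps 2 and 3 of Proposition A.2 therefore give $\|O_A\|_{L^4}\le C\sqrt A\log^{3/2}A$.

It follows that $\mathbb P(\mathcal F_j)\le CA_j^{-1}\log^4A_j$. Choose $a$ for $\delta=1/2$. By (A.6) and Hölder's inequality,
$$\mathbb E\{L(\hat\lambda_S)-L^*\}\le C\psi(A_0)+C\sum_{j\ge1}A_j^{-1/4}\log^{9/2}A_j\le C\psi(A_0).$$
Since (A.7) holds with probability at least $1/2$, we have $A_0\le C(2+\mathbb EL^*)$. $\square$

### Proof of Proposition 4.5

The process $\bar Z(\cdot,\beta)/n$ is a difference of two empirical distribution functions with bounded weights. Hence
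$$\sup_t|\bar Z(t,\beta)/n-y(t)|=O_p(n^{-1/2}).$$
Changing $k$ subjects changes this process by at most $Ck/n$. As $y\ge1/B$, this proves the claim in Setting A, where the Dvoretzky–Kiefer–Wolfowitz inequality makes the constants uniform.

In Setting B, Andersen and Gill (1982) show that $\hat\beta-\beta=O_p(n^{-1/2})$. With probability tending to one, the log partial likelihood is also $cn$-strongly concave on a fixed ball around $\beta$. Let $\mathcal G$ be the set on which these two statements and the last display hold, with suitable constants. Since $\bar Z(t,b)/n$ is Lipschitz in $b$ on the ball, the first part of (C3) follows.

Now take two samples in $\mathcal G$ that differ in $k$ subjects. Uniformly in $t$ and on the ball, their functions $\bar Z$ and $\nabla_b\bar Z$ differ by at most $Ck$, and $\bar Z\ge cn$. In the partial score, at most $k$ summands therefore change by $O(1)$ and the others by $O(k/n)$. By strong concavity, the two estimates of $\beta$ differ by at most $Ck/n$. The same then holds for the weight functions. $\square$

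### Proof of Proposition 4.6

Let $\alpha_n^*$ equal $2$ on $m=\lfloor\varepsilon\sqrt n\rfloor$ consecutive central cells and $1$ elsewhere. The first claim follows from Corollary 4.3(iv) and Proposition 4.5.

Let $J$ consist of these cells and the $m$ cells on either side. Suppose that $L(\lambda)<m/9$. Each of the three blocks then contains a cell with error below $1/3$, so the fit has an upward and a downward jump within $J$. By (A.1),
$$2\lambda\le\sum_{j\in J}|Y_j-\hat\theta_{\lambda,j}|\le\sum_{j\in J}|u_j|+m.$$
With probability tending to one, the weights are bounded and $J$ contains $O(m)$ events. The right-hand side is then at most $Cm$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, this excludes $\lambda\ge c\sqrt n$. $\square$

## B Proof of auxiliary results

### Proof of Lemma A.1

Write $g_\lambda=x-F_\lambda(x)$. By (A.1), $P_\lambda g_\lambda=\lambda v_\lambda$, so $F_\lambda(x)=P_\lambda x-\lambda v_\lambda$.

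*(i)* For $t\ge\mu$, the vector $P_\mu x-tv_\mu$ has residual $g_\mu+(t-\mu)v_\mu$. The partial sums of this residual are bounded by $t$ and take the required values at the jumps. So (A.1) holds up to and including the first $t$ at which two neighbouring levels meet. Restarting there, at most $n-1$ times, proves (i).

*(ii)* By (A.1), the vectors $x$ that produce a given signed jump pattern form a convex set. On this set, $F_\lambda$ is affine with linear part $P_\lambda$. Every segment splits into finitely many intervals, each lying in one such set. Since $F_\lambda$ is continuous, the integral formula follows. The two consequences hold because $P_\lambda$ averages over intervals.

*(iii)* The entries of $v_\lambda$ are at most $2$ in absolute value, and $Q'(\lambda)=2\langle g_\lambda,v_\lambda\rangle=2\lambda\|v_\lambda\|^2$. By (i) and (A.1), $P_\lambda g_\mu=\mu v_\lambda$ for $\mu\le\lambda$. Hence
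$$P_\lambda\{F_{\lambda/2}(x)-F_\lambda(x)\}=(\lambda/2)\,v_\lambda,$$
which gives the bound on $\lambda\|v_\lambda\|$. Also,
$$\langle g_\mu,g_\lambda-g_\mu\rangle=\int_\mu^\lambda\langle g_\mu,v_t\rangle\,dt=\mu\int_\mu^\lambda\|v_t\|^2\,dt\ge0,$$
which gives the last inequality. $\square$

### Proof of Lemma A.3

The first two bounds in (H1) are immediate.

For the bound on $\mathrm{NB}_c$, halve $\{1,\dots,n\}$ repeatedly, as evenly as possible, to obtain a binary tree of intervals. Starting from the root, split an interval $I$ only if the restriction $u_I$ satisfies $\|u_I\|_*>\lambda$. If $P$ averages over the resulting partition, then $u-Pu\in\lambda\mathcal B$. So $\mathrm{NB}_c(\lambda)\le\|Pu-\bar u\|^2$.

Splitting $I$ adds at most $C\|u_I\|_*^2/|I|$ to this squared norm. The inequalities of Doob and Rosenthal give $\mathbb E\|u_I\|_*^6\le C|I|^3$. Summing over the tree,
$$\mathbb E\,\mathrm{NB}_c(\lambda)\le C\sum_I\frac{\mathbb E\big[\|u_I\|_*^2\,\mathbf 1(\|u_I\|_*>\lambda)\big]}{|I|}\le C\sum_I\min\Big(1,\frac{|I|^2}{\lambda^4}\Big)\le\frac{Cn}{\lambda^2}.$$

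For the lower bound, monotonicity lets us assume $\lambda\ge1$. We may also assume that $n/\lambda^2$ is large, since the claim is otherwise trivial. There are then $b\ge cn/\lambda^2$ disjoint intervals $I$ on which $u(I)=\sum_{j\in I}u_j$ has variance at least $9\lambda^2$.

Every $g\in\lambda\mathcal B$ satisfies $|g(I)|\le2\lambda$. By the triangle inequality in $L^2$, we have $\mathbb E(|u(I)|-2\lambda)_+^2\ge\lambda^2$. Therefore
$$\mathbb E\,\mathrm{NB}(\lambda)\ge\sum_I\frac{\mathbb E(|u(I)|-2\lambda)_+^2}{|I|}\ge\frac{\lambda^2b^2}n\ge\frac{cn}{\lambda^2}.\qquad\square$$

### Proof of Lemma A.4

Fix $\lambda$. Since $\operatorname{Var}\sqrt L\le\operatorname{Var}(L)/\mathbb EL$ whenever $\mathbb EL>0$, it suffices to show that $\operatorname{Var}L\le C\,\mathbb EL$.

Fix $j$ and condition on all coordinates other than $X=Y_j$. Let $e(s)$ be the error vector when $Y_j$ is replaced by $s$, and put $e=e(X)$ and $\ell(s)=\|e(s)\|^2$. By Lemma A.1(ii), apart from finitely many $s$, the derivative $\ell'(s)$ is twice an average of $e(s)$ over an interval containing $j$. The same lemma shows that, for $0\le s\le X$ and all $i$,
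$$0\le e_i-e_i(s)\le e_j-e_j(0).$$
The non-decreasing function $\Psi(x)=\operatorname{ess\,sup}_{0\le s\le x}|\ell'(s)|$, with $\Psi(0)=0$, therefore satisfies
$$\Psi(X)\le2\{(\mathcal Me)_j+|e_j|+|e_j(0)|\}.\tag{B.1}$$

View $X$ as the value at time one of a compound Poisson process. The strong Markov property at the first passage over $x\ge0$ gives, for $r\ge0$,
$$\mathbb P(X>x+r)\le\mathbb P(X>x)\,\mathbb P(X>r-B)\le Ce^{-r}\,\mathbb P(X>x).$$
As $\Psi$ is non-decreasing, it follows that
$$\mathbb E\big[\Psi(X-r)^2\,\mathbf 1(X>r)\big]\le Ce^{-r}\,\mathbb E\Psi(X)^2.$$
Now $|\ell(X)-\ell(0)|\le\int_0^\infty\Psi(X-r)\,\mathbf 1(X>r)\,dr$. Minkowski's inequality yields
$$\mathbb E\{\ell(X)-\ell(0)\}^2\le C\,\mathbb E\Psi(X)^2.$$
Moreover, $\mathbb P(X=0)\ge e^{-B^2}$, so $\mathbb E\,e_j(0)^2\le C\,\mathbb E\,e_j^2$.

The Efron–Stein inequality, (B.1) and the Hardy–Littlewood inequality now give
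$$\operatorname{Var}L\le C\,\mathbb E\big\{\|\mathcal Me\|^2+\|e\|^2\big\}\le C\,\mathbb EL.\qquad\square$$
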